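# Nonparametric comparison of many quantile curves: weak convergence and the smoothness needed for the parametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We test the equality of $J$ conditional quantile curves using $n$ observations in total. The number $J$ may be fixed or may grow as fast as $n$. The samples are independent, have comparable sizes of at least three, and may have different design and error distributions. The design densities, and the error densities near the curves, are bounded above and below and satisfy a mild $L^2$-compactness condition.

For a scalar predictor, a Lipschitz common curve and Lipschitz error densities, we prove weak convergence of a new process and validity of a bootstrap test. The test detects local alternatives at the optimal rate $J^{1/4}n^{-1/2}$. For a $d$-dimensional predictor, a common curve of Hölder order $s\le1$ and $J=n^{\kappa+o(1)}$, the same conclusions hold if
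$$s/d>\max\{1/4,\ (2-\kappa)/(4+2\kappa)\}$$
and the error densities have sufficiently many derivatives in the response variable. Below this threshold no test attains that rate. For sufficiently smooth error densities we determine the optimal exponent there as well.

AMS Subject Classification: 62G10, 62G08, 62G20

Keywords and Phrases: quantile regression, nonparametric analysis of covariance, many samples, local alternatives, minimax testing

## 1 Introduction

Data on a response and a predictor often come from many sources, such as schools, hospitals or firms, each of which contributes few observations. Before pooling them, one would like to know whether the sources share a regression curve. For a fixed number of mean curves there is a large literature [see e.g. Neumeyer and Dette (2003), or Sun and Dubey (2026) for a recent orthogonal test in two populations]. A growing number of populations has been treated by Akritas and Papadatos (2004) in the analysis of variance, and by Zhao et al. (2016) and Lu et al. (2016) in mean regression.

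For quantile curves, $L^2$-type tests are due to Sun (2006) and Dette et al. (2011a). Our starting point is Dette et al. (2011b, Theorems 3.2 and 3.3). These authors proved weak convergence of the integrated difference of two estimated curves, which gives power against alternatives of order $n^{-1/2}$. Their theorems require a fixed number of samples, two derivatives of the design densities and three derivatives of the conditional distribution functions.

The closest later result is the significance test of Volgushev et al. (2013), in which the sample label can serve as the tested covariate. It allows a $d$-dimensional predictor, but needs at least $d+2$ derivatives of the conditional distribution function and a smooth design density. For tested covariates of growing dimension, their Remark 3.7 gives a bound on the process but no limit law.

In this paper we obtain a limit theory for any number of samples of comparable size, and we determine how smooth the common curve must be. Under the assumptions (A)–(E) of Section 3 we prove the following.

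1. For a scalar predictor, Lipschitz continuity of the common curve and of the error densities suffices for weak convergence and bootstrap validity, whatever the growth of $J\le n/3$. Local alternatives of size $\rho_n$ are detectable if and only if $\rho_n/(J^{1/4}n^{-1/2})\to\infty$.
2. For Hölder order $s\le1$ and sufficiently smooth error densities, these conclusions persist above the threshold in the abstract. Below it the rate is unattainable. The threshold for $s$ decreases from $d/2$ at $\kappa=0$ to $d/4$ at $\kappa=2/3$, and is constant from there on.
3. Below the threshold, again for sufficiently smooth error densities, we give upper and lower bounds with the same exponent.

Several ingredients come from earlier work. Our linear approximation is a weighted version of the one in Volgushev et al. (2013), and the Bernoulli bootstrap is theirs. Second-order $U$-statistics with very fine projection kernels are due to Robins et al. (2008). Lower bounds that perturb the design and the curve together are due to Robins et al. (2009) [see also Kennedy et al. (2024), and Hou and Li (2026) for rough designs]. One of our exponents, $2s/(2s+d)$, is that of Robins et al. for a propensity of smoothness zero. The rate $J^{1/4}n^{-1/2}$ is the classical one for testing $J$ parameters [see Ingster and Suslina (2003)], and we call it the parametric rate.

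The main new device is a bias correction along estimated leading eigenvectors of the Gram matrices of the weighted designs. It is matched by a lower bound on a random forest of samples, which resembles indistinguishability results for sparse block models [see Mossel et al. (2015)].

Section 2 defines the process and Section 3 gives its limits. Section 4 treats critical values and optimality. All proofs are in Section 5.

## 2 An empirical process built from pairs of observations

We observe independent pairs $(X_i,Y_i)\in[0,1]^d\times\mathbb R$, $i=1,\dots,n$. Observation $i$ belongs to sample $j(i)\in\{1,\dots,J\}$, and sample $j$ has size $n_j$. In sample $j$ the predictor has density $f_j$, and the response has conditional distribution function $F_j(y|x)$ and conditional $p$-quantile $q_j(x)$. Near this quantile it has a density $f_{j,Y}(y|x)$. For fixed $p\in(0,1)$ we test
$$H_0:\ q_1=\dots=q_J .$$

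On $\mathbb R^J$ we use $\langle u,v\rangle=J^{-1}\sum_ju_jv_j$ and the associated norm $\|\cdot\|$. A bar denotes an average over $j$, and $|A|$ is the volume of a set $A$. Put $w_j(x)=f_j(x)f_{j,Y}(q_j(x)|x)$ and define $S_t\in\mathbb R^J$ by
$$S_{t,j}=\frac1J\sum_{l=1}^J\int_{[0,t]}(q_j-q_l)\,w_jw_l\,dx,\qquad t\in[0,1]^d. \tag{2.1}$$
For positive weights, $S$ vanishes identically exactly when the curves agree almost everywhere. Since a single curve cannot be estimated from three observations, we estimate $S$ directly.

**Tuning parameters.** Let $s\in(0,1]$ and $\gamma\in\mathbb N$ be the smoothness indices of Section 3, and set
$$\sigma=\frac sd,\qquad \theta=\frac{\sigma}{\gamma(2\sigma+1)},\qquad h=n^{-\theta},\qquad \varepsilon_n=\frac{J^{1/4}}{\sqrt n}.$$
The cubes of level $\ell$ are the $N_\ell=2^{d\ell}$ dyadic cubes of side $2^{-\ell}$. The operator $\Pi_\ell$ averages a function over each of them. Let $\ell(a)$ be the smallest level with $N_\ell\ge n^a$. For constants $a_0$ and $\beta$ specified below, put
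$$\ell_*=\ell(1/(2\sigma+1)),\qquad \ell_0=\ell(a_0),\qquad \ell_1=\max\{\ell_0,\ell(\beta/\sigma)\}.$$
The letter $A$ always denotes a union of cubes of level $\ell_0$, and $A_t$ is the largest such union in $[0,t]$. For a set function $U$ we write $U_t=U(A_t)$.

**Splitting the data.** The observations are divided in a nonrandom way.

- The part $I_0$ has $\lceil n/\log n\rceil$ observations, at most $\lceil n_j/\log n\rceil$ of them from sample $j$.
- If $\ell_1>\ell_0$, the parts $I_3$ and $I_4$ each receive $\lceil n_j/\log n\rceil$ observations from sample $j$. Otherwise they are empty.
- The rest of each sample is divided as evenly as possible between $I_1$ and $I_2$.

Let $n_{jk}$ be the number of observations of sample $j$ in $I_k$. For $i\in I_k$ with $k\ge1$, put $\omega_i=1/(Jn_{j(i)k})$.

**Pair statistics.** On each cube of level $\ell_*$, let $\hat q$ be the empirical $p$-quantile of the responses from $I_0$ in that cube, or zero if there are none. Let $K$ be a bounded kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\gamma-1$. Define
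$$\psi_i=p-I\{Y_i\le\hat q(X_i)\},\qquad \chi_i=\frac1hK\Big(\frac{Y_i-\hat q(X_i)}h\Big).$$
For $k=1,2$ and $\ell\ge\ell_0$, the vector $D^{(k)}_\ell(A)$ has components
$$D^{(k)}_{\ell,j}(A)=JN_\ell\sum_{Q\subset A}\ \sum_{\substack{i,i'\in I_k,\ j(i)=j\\ X_i,X_{i'}\in Q}}\omega_i\omega_{i'}(\psi_i\chi_{i'}-\psi_{i'}\chi_i), \tag{2.2}$$
where $Q$ runs through the cubes of level $\ell$. To first order, an error in $\hat q$ that is constant on each cube cancels in the expectation of (2.2).

**Bias correction.** Small cubes reduce the remaining bias, but they are too noisy to be used in all $J$ directions. We use them only in the few directions where the bias can be large.

For $\ell_0<\ell\le\ell_1$ and $k=3,4$, let $\Gamma^{(k)}_\ell$ be the $J\times N_\ell$ matrix with entries
$$(\Gamma_\ell^{(k)})_{jQ}=\sqrt{JN_\ell}\sum_{i\in I_k,\ j(i)=j}\omega_i\chi_iI\{X_i\in Q\}.$$
Let $\hat M_\ell$ be the symmetric part of $\Gamma_\ell^{(3)}\Gamma_\ell^{(4)\top}$, and put $\tau_\ell=n^{-2\beta}N_\ell^{2\sigma}$. Let $\mathcal V_\ell$ be the span of the eigenvectors of $\hat M_\ell$ with eigenvalue above $2\tau_\ell$, and let $P_\ell$ be the orthogonal projection onto $\mathcal V_\ell+\dots+\mathcal V_{\ell_1}$. Our estimates of $S_t$ and $\|S_t\|^2$ are
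$$\hat S^{(k)}=D^{(k)}_{\ell_0}+\sum_{\ell=\ell_0+1}^{\ell_1}P_\ell\big(D^{(k)}_\ell-D^{(k)}_{\ell-1}\big),\qquad T_t=\langle\hat S^{(1)}_t,\hat S^{(2)}_t\rangle. \tag{2.3}$$

## 3 Weak convergence

The number of samples and all distributions may depend on $n$. The following conditions are required with a constant $C$ that does not depend on $n$, $j$ or $x$.

**(A)** $J\ge2$, $n_j\ge3$, $C^{-1}\le Jn_j/n\le C$, and $\log J/\log n\to\kappa\in[0,1]$.

**(B)** $C^{-1}\le f_j\le C$ on $[0,1]^d$.

**(C)** For $|y-q_j(x)|\le C^{-1}$, the first $\gamma$ derivatives of $F_j(y|x)$ in $y$ exist, are bounded by $C$ and are $C$-Lipschitz in $y$. On this interval $f_{j,Y}(y|x)\ge C^{-1}$.

**(D)** There are a function $q$ with $|q(x)-q(x')|\le C|x-x'|^s$ and a sequence $\rho_n\to0$ such that $\max_j\|q_j-q\|_\infty\le\rho_n$. Under $H_0$ we take $\rho_n=0$.

**(E)** $J^{-1}\sum_j\|w_j-\Pi_{\ell_n}w_j\|_{L^2}^2\to0$ for every sequence $\ell_n\to\infty$.

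Condition (E) holds whenever the $w_j$ lie in a compact subset of $L^2$. It is therefore automatic for finitely many fixed distributions. No continuity in $x$ is required of any density.

We call $(a_0,\beta)$ *admissible* if $a_0\ge1/(2\sigma+1)$, $0<\beta\le2\sigma/(2\sigma+1)$, and either $a_0\ge\beta/\sigma$ or
$$(a-1+\theta)_+<\min\{1-\kappa-\theta+4(\sigma a-\beta),\ 1+\sigma a-3\beta\}\quad\text{for all }a\in[a_0,\beta/\sigma]. \tag{3.1}$$
In the first case (2.3) contains no correction. In the second case $\kappa<1$. Thus the splitting of Section 2 is possible for large $n$, with $n_{j1},n_{j2}\asymp n/J$.

Define
$$\beta_0=\frac{2-\kappa}4,\qquad \sigma^*=\max\Big\{\frac14,\frac{2-\kappa}{4+2\kappa}\Big\},$$
$$\beta^*=\min\Big\{\beta_0,\ \frac{2\sigma}{2\sigma+1},\ \max\Big[\sigma(2-\kappa),\frac{\sigma(4-\kappa)}{4\sigma+2}\Big]\Big\}, \tag{3.2}$$
and note that $\varepsilon_n=n^{-\beta_0+o(1)}$. The limit theorems require that
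$$(a_0,\beta)\text{ is admissible},\qquad a_0<1-\theta,\qquad\beta>\beta_0. \tag{3.3}$$
The first lemma shows when such a choice exists.

**Lemma 3.1**

*(a) If $d=s=1$, then $a_0=\beta=3/5$ satisfies (3.3) for all $\gamma\ge1$ and all $\kappa$.*

*(b) If $\sigma>\sigma^*$, then (3.3) can be satisfied for all $\gamma\ge\gamma_0(\sigma,\kappa)$.*

*(c) If $0<\beta<\beta^*$ and $\gamma\ge\gamma_0(\sigma,\kappa,\beta)$, then there is an admissible pair $(a_0,\beta)$ with $a_0-1+\theta<2(\beta_0-\beta)$.*

Our main limit theorem concerns a growing number of samples. Weak convergence refers to the supremum norm on $[0,1]^d$, and $t\wedge t'$ is the coordinatewise minimum.

**Theorem 3.2** *Assume (A)–(E), (3.3), $\rho_n=O(\varepsilon_n)$ and $J\to\infty$. Suppose that the limit*
$$H(t)=\lim_{n\to\infty}p^2(1-p)^2\frac{n^2}{J^3}\sum_{j=1}^J\frac1{n_{j1}n_{j2}}\Big(\int_{[0,t]}\bar w^2f_j\,dx\Big)^2$$
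*exists for every $t$. Then*
$$\frac n{\sqrt J}\big(T_t-\|S_t\|^2\big)_{t\in[0,1]^d}$$
*converges weakly to a continuous centered Gaussian process with covariance $H(t\wedge t')$.*

For a fixed number of samples, the vector process itself has a Gaussian limit.

**Theorem 3.3** *Assume (A)–(E), (3.3) and $\rho_n=O(n^{-1/2})$, with $J$ fixed. Suppose that the limits*
$$\tilde H_{jj'}(t)=\lim_{n\to\infty}p(1-p)\sum_{l=1}^J\frac n{J^2n_l}\int_{[0,t]}\big(JI\{j=l\}\bar w-w_j\big)\big(JI\{j'=l\}\bar w-w_{j'}\big)f_l\,dx$$
*exist for every $t$. Then the processes $\sqrt{n/2}\,(\hat S^{(k)}-S)$, $k=1,2$, converge jointly to two independent continuous centered Gaussian processes with covariance matrix $\tilde H(t\wedge t')$.*

The sequences defining $H$ and $\tilde H$ are bounded and uniformly Lipschitz in $t$. Hence every subsequence has a further subsequence along which the limits exist.

**Remark 3.4** Let $d=1$ and $J=2$, with fixed distributions and $n_j/n\to\pi_j$. Under $H_0$, the first component of $\sqrt n(\hat S^{(1)}+\hat S^{(2)})$ has limiting covariance
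$$p(1-p)\int_0^{t\wedge t'}\Big(\frac{w_2^2f_1}{\pi_1}+\frac{w_1^2f_2}{\pi_2}\Big)dx .$$
This is the covariance in Theorem 3.2 of Dette et al. (2011b), with the integrand multiplied by the square of the extra weight $f_{1,Y}(q|x)f_{2,Y}(q|x)$ in (2.1). By Lemma 3.1(a), it is obtained here under Lipschitz conditions on the curve and the error densities, and without smoothness of the designs.

**Remark 3.5** For $d=1$, the limit in Theorem 3.2 is a time-changed Brownian motion. Under $H_0$, the variable $nJ^{-1/2}H(1)^{-1/2}\sup_tT_t$ therefore converges in law to the modulus of a standard normal variable.

## 4 Critical values and optimal rates

Let $\xi_i^*=p-B_i$, where the $B_i$ are independent Bernoulli$(p)$ variables, independent of the data. Define $D^{*(k)}$ by (2.2) with $\ell=\ell_0$ and with $\xi_i^*$ in place of $\psi_i$. Put $T^*_t=\langle D_t^{*(1)},D_t^{*(2)}\rangle$. With $P^*$ denoting probability given the data, we reject $H_0$ if
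$$P^*\big(\sup_tT_t^*\ge\sup_tT_t\big)\le\alpha. \tag{4.1}$$

Fix $p,d,s,\gamma$ and sample sizes satisfying (A). A *null sequence* is a sequence of models satisfying (B)–(E) with $\rho_n=0$. For positive $\rho_n\to0$, a *$\rho_n$-alternative* is a sequence satisfying (B)–(E) and
$$\liminf_{n\to\infty}\ \rho_n^{-1}\sup_t\|S_t\|>0 .$$
An example is given by shifts $q_j=q+\rho_nc_j$ with $|c_j|\le1$ and $J^{-1}\sum_j(c_j-\bar c)^2$ bounded away from zero. We call the rate $\rho_n$ *detectable* if some sequence of tests has rejection probability tending to zero along every null sequence, and to one along every $\rho_n$-alternative.

**Theorem 4.1** *Assume (A), (3.3) and $0<\alpha<1/2$. The rejection probability of the test (4.1) tends to $\alpha$ along every null sequence. If $\rho_n/\varepsilon_n\to\infty$, it tends to one along every $\rho_n$-alternative.*

The next result shows that neither the rate nor the threshold $\sigma^*$ can be improved.

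**Theorem 4.2** *Assume (A) and $0<s\le1$.*

*(a) For every $\gamma$, a rate with $\liminf\rho_n/\varepsilon_n<\infty$ is not detectable. Neither is the rate $n^{-b}$ for $b>\beta^*$.*

*(b) For $0<b<\beta^*$, the rate $n^{-b}$ is detectable if $\gamma\ge\gamma_0(\sigma,\kappa,b)$.*

*(c) Suppose that $d=s=1$, or that $\sigma>\sigma^*$ and $\gamma\ge\gamma_0(\sigma,\kappa)$. Then $\rho_n$ is detectable if and only if $\rho_n/\varepsilon_n\to\infty$. If instead $\sigma<\sigma^*$, then $\beta^*<\beta_0$, so every test misses the parametric rate by a power of $n$.*

**Remark 4.3** For $0<\kappa<1$ the range $\sigma^*<\sigma<\beta_0$ is nonempty. In this range, and for large $\gamma$, the test detects differences of smaller order than $n^{-s/d}$. That is the amount by which the common curve may vary between neighbouring design points.

For $\sigma<1/4$, the exponent $\beta^*$ passes through the last three expressions in (3.2) as $\kappa$ increases. The changes occur at $\kappa=4\sigma/(2\sigma+1)$ and $\kappa=8\sigma/(4\sigma+1)$.

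**Remark 4.4** We do not settle the boundary cases $\sigma=\sigma^*$ and $b=\beta^*$, or the smallest sufficient value of $\gamma$. The tuning uses $s$, and the power statements concern alternatives with $\rho_n\to0$.

## 5 Appendix: Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. We write $a\preceq b$ for $a\le Cb(\log n)^C$. For a vector of functions $g=(g_j)$ and $v\in\mathbb R^J$, put
$$g_v=\frac1J\sum_jv_jg_j,\qquad \|g\|_*^2=\frac1J\sum_j\|g_j\|_{L^2}^2 .$$
We also set $\delta=n^{-\beta}$, $r=n^{-\sigma/(2\sigma+1)}\log^2n$ and $\tilde r=r+\rho_n$. Since $\theta\le\sigma/(2\sigma+1)\le1/3$ and $\varepsilon_n^2\le n^{-1/2}$, an admissible tuning satisfies
$$r^2\preceq\delta,\qquad h^\gamma\le r,\qquad r^2/h\le n^{-c},\qquad\varepsilon_n^2/h\le n^{-1/6}. \tag{5.1}$$

### 5.1 Proof of Lemma 3.1

Part (a) follows from $\theta\le1/3$ and $\beta_0\le1/2$.

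For $\theta=0$ and $1\le a\le\beta/\sigma$, condition (3.1) reads
$$4\beta<2-\kappa+(4\sigma-1)a,\qquad 3\beta+(1-\sigma)a<2. \tag{5.2}$$
The second inequality holds on this interval if $\beta<2\sigma/(2\sigma+1)$. Suppose that $\sigma\le\beta<2\sigma/(2\sigma+1)$ and that the first inequality also holds on the interval. Then, by continuity, $(1-2\theta,\beta)$ is admissible for all large $\gamma$.

In (b), the condition $\sigma>\sigma^*$ means that $\sigma>1/4$ and $\beta_0<2\sigma/(2\sigma+1)$. Take $\beta$ slightly above $\beta_0$. If $\beta_0<\sigma$, use $a_0=\max\{\beta/\sigma,1/(2\sigma+1)\}<1$. Otherwise (5.2) holds because $4\sigma>1$, and we use $a_0=1-2\theta$.

In (c), suppose first that $\beta<\sigma(4-\kappa)/(4\sigma+2)$. This is equivalent to $\beta/\sigma-1<2(\beta_0-\beta)$, so $a_0=\max\{\beta/\sigma,1/(2\sigma+1)\}$ works. Otherwise $\sigma<\beta<\sigma(2-\kappa)$. If $\sigma\ge1/4$, the first inequality in (5.2) follows from $\beta<\beta_0$. If $\sigma<1/4$, its worst case is $a=\beta/\sigma$, where it reads $\beta<\sigma(2-\kappa)$. Hence $a_0=1-2\theta$ works. □

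### 5.2 The auxiliary estimates

In this subsection and the next, we assume (A)–(E) and an admissible tuning.

By Chernoff's bound, with probability tending to one every cube $Q$ of level $\ell_*$ contains at least $cn^{2\sigma/(2\sigma+1)}/\log n$ points of $I_0$. The oscillation of $q$ on $Q$ is $o(r)$. Fix $x_Q\in Q$. By (C) and (D),
$$\pm\big\{F_j\big(q(x_Q)\pm(\rho_n+r/2)\,\big|\,x\big)-p\big\}\ge cr\qquad\text{for all }j\text{ and }x\in Q .$$
Given the design, Hoeffding's inequality shows that the empirical quantile lies between these two arguments, except with probability $2\exp(-c\log^3n)$. Thus $e=q-\hat q$ satisfies $\|e\|_\infty\le\tilde r$ with probability tending to one. We condition on such a realization of $I_0$.

For an observation $i\notin I_0$ from sample $j$, let
$$m_j(x)=f_j(x)E[\psi_i|X_i=x],\qquad g_j(x)=f_j(x)E[\chi_i|X_i=x].$$
Taylor's formula and (C) give, uniformly in $j$ and $x$,
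$$g_j=w_j+O(\tilde r),\qquad m_j=g_je+u_j,\qquad u_j=w_j(q_j-q)+O(\tilde r^2), \tag{5.3}$$
where the middle identity defines $u_j$.

The variables $\xi_i=p-I\{Y_i\le q_{j(i)}(X_i)\}$ are independent, have the same law as $\xi_i^*$, and are independent of the predictors. Moreover,
$$E[(\psi_i-\xi_i)^2|X_i]\le C\tilde r,\qquad E[\chi_i^2|X_i]\le C/h,\qquad|\chi_i|\le C/h. \tag{5.4}$$

**Lemma 5.1** *With probability tending to one, for all $\ell_0<\ell\le\ell_1$,*
$$\operatorname{rank}P_\ell\le C/\tau_\ell,\qquad N_\ell^{-\sigma}\|\Pi_\ell g_v\|_{L^2}\le\sqrt3\,\delta\|v\|\quad\text{for all }v\perp\mathcal V_\ell. \tag{5.5}$$

*Proof.* In this proof $|\cdot|$ is the Euclidean operator norm. We use the matrix Bernstein inequality [Tropp (2012), Theorem 1.6]. Let $Z_i$ be independent $d_1\times d_2$ matrices with $|Z_i|\le R$, $|\sum EZ_iZ_i^\top|\le R^2$ and $|\sum EZ_i^\top Z_i|\le R^2$. The inequality implies
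$$P\Big(\Big|\sum(Z_i-EZ_i)\Big|\ge xR\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2}{2+4x/3}\Big).$$
We take $x=\log^2n$, so that polynomially many such bounds hold simultaneously.

Fix $\ell$ and omit it from the notation. Put $y=J/(nh)$ and $z=\max\{1,N/(nh)\}$. The first bound in (3.1) gives $yz\le n^{-c}\tau^2$. Since $\tau\le C$, also $y\le yz\le1$.

Let $\Gamma=E\Gamma^{(k)}$ and $M=\Gamma\Gamma^\top$. Then $\langle v,Mv\rangle=\|\Pi g_v\|^2_{L^2}$ and $\operatorname{tr}M\le C$.

Write $\Gamma^{(k)}=\sum_iZ_i$, where $Z_i$ has the single entry $\sqrt{JN}\omega_i\chi_i$ and $\omega_i\preceq1/n$. The matrices $Z_iZ_i^\top$ and $Z_i^\top Z_i$ are diagonal, and (B) and (5.4) give
$$|Z_i|\preceq\sqrt{yz},\qquad\Big|\sum EZ_iZ_i^\top\Big|\preceq z,\qquad\Big|\sum EZ_i^\top Z_i\Big|\preceq y .$$
Hence $|\Gamma^{(4)}|\preceq\sqrt z$. For a single column both variance parameters are $\preceq y$, so every column of $\Gamma^{(4)}$ has length $\preceq1$.

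Now let $G$ be a fixed $J\times N$ matrix with these two properties. Then $|Z_iG^\top|\preceq\sqrt{yz}$ and $|\sum EGZ_i^\top Z_iG^\top|\preceq yz$. The matrix $\sum EZ_iG^\top GZ_i^\top$ is diagonal, with entries
$$\preceq\operatorname{tr}(GG^\top)/(nh)\le y|G|^2\preceq yz .$$
Therefore $|(\Gamma^{(k)}-\Gamma)G^\top|\preceq\sqrt{yz}$. Apply this with $k=3$ and $G=\Gamma^{(4)}$, conditionally on $I_4$, and then with $k=4$ and $G=\Gamma$. We obtain $|\hat M-M|\le\tau$.

It follows that $\langle v,Mv\rangle\le3\tau\|v\|^2$ on $\mathcal V^\perp$, which is the second claim. On $\mathcal V$ we have $\langle v,Mv\rangle\ge\tau\|v\|^2$, so $\dim\mathcal V\le C/\tau$. Since $\tau_\ell$ grows geometrically, summing over levels gives the first claim. □

From now on we also condition on a realization of $I_3$ and $I_4$ satisfying (5.5). The bounds below are uniform in these realizations, and the limit laws do not depend on them. The conclusions therefore hold unconditionally as well.

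### 5.3 A stochastic expansion

Let $U$ be a random additive set function with values in $\mathbb R^J$. Define the self-adjoint operator $\Sigma_U(A)$ by $\langle v,\Sigma_U(A)v\rangle=E\langle v,U(A)\rangle^2$, and put
$$[U]^2=\max_{A\ne\emptyset}|A|^{-1}\big\{\operatorname{tr}\big(\Sigma_U(A)^2\big)\big\}^{1/2}.$$
The Hilbert–Schmidt norm is monotone on nonnegative operators, so $[U_1+\dots+U_k]^2\le k\sum_i[U_i]^2$. For nonrandom $U$ we have $[U]^2=\max_A\|U(A)\|^2/|A|$. If $E\langle v,U(A)\rangle^2\le b|A|\,\|v\|^2$ for all $v$ and $A$, then every orthogonal projection $P$ satisfies
$$[PU]^2\le b\sqrt{\operatorname{rank}P}. \tag{5.6}$$

For independent $U$ and $V$ we also have
$$E\sup_t\langle U_t,V_t\rangle^2\preceq[U]^2[V]^2,\qquad E\sup_t\|U_t\|^2\preceq\sqrt J\,[U]^2. \tag{5.7}$$
To see this, consider all products $B$ of dyadic intervals of length at least $2^{-\ell_0}$. Their volumes sum to $(\ell_0+1)^d$, and each $A_t$ is a disjoint union of at most $(\ell_0+1)^d$ of them. Thus
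$$\sup_t\langle U_t,V_t\rangle^2\le(\ell_0+1)^{2d}\sum_{B,B'}\langle U(B),V(B')\rangle^2 .$$
Each summand has expectation $\operatorname{tr}(\Sigma_U(B)\Sigma_V(B'))\le[U]^2[V]^2|B||B'|$. The second bound in (5.7) follows in the same way from $\operatorname{tr}\Sigma\le\{J\operatorname{tr}(\Sigma^2)\}^{1/2}$.

Put $W_j=\Pi_{\ell_0}g_j$. By (E) and (5.3), $\|W-w\|_*\to0$ and $\|g-W\|_*\to0$. Define $L^{(k)}=U^{(k)}-V^{(k)}$, where
$$U_j^{(k)}(A)=\frac1{n_{jk}}\sum_{i\in I_k,\,j(i)=j}\xi_i\bar W(X_i)I_A(X_i),\qquad V_j^{(k)}(A)=\sum_{i\in I_k}\omega_i\xi_iW_j(X_i)I_A(X_i).$$
The variables $\langle v,U^{(k)}(A)\rangle$ and $\langle v,V^{(k)}(A)\rangle$ have second moments at most $C|A|\,\|v\|^2/n$. In particular $[L^{(k)}]\le C\varepsilon_n$.

**Lemma 5.2** *Let $b_n\ge\rho_n+\varepsilon_n$ satisfy*
$$\delta+\varepsilon_n\sqrt{N_{\ell_0}/(nh)}=O(n^{-c}b_n)$$
*for some $c>0$. Then $\hat S^{(k)}=\mu+L^{(k)}+R^{(k)}$, where $\mu$ is nonrandom and $R^{(k)}$ depends only on $I_k$. For some $c'>0$,*
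$$\|\mu(A)\|\le Cb_n|A|,\qquad\sup_t\|\mu_t-S_t\|=o(b_n),\qquad[R^{(k)}]=O(n^{-c'}b_n).$$

*Proof.* We omit $k$. For a vector of functions $\phi$, put
$$\mathcal D_{\ell,j}(\phi)(A)=\int_A\big(\Pi_\ell\phi_j\,\Pi_\ell\bar g-\Pi_\ell\bar\phi\,\Pi_\ell g_j\big)dx,$$
and form $\mathcal S(\phi)$ from the $\mathcal D_\ell(\phi)$ as in (2.3). Pairs within one sample cancel in (2.2), so $ED_\ell=\mathcal D_\ell(m)$. Hence $E\hat S=\mathcal S(u)+\mathcal S(ge)$. We take $\mu=\mathcal S(u)$.

*Step 1: the signal.* Write $\Delta_\ell=\Pi_\ell-\Pi_{\ell-1}$. For $\ell>\ell_0$, orthogonality gives
$$\big(\mathcal D_{\ell,j}(u)-\mathcal D_{\ell-1,j}(u)\big)(A)=\int_A\big(\Delta_\ell u_j\,\Delta_\ell\bar g-\Delta_\ell\bar u\,\Delta_\ell g_j\big)dx .$$
This vector has norm at most $2\|I_A\Delta_\ell u\|_*\|I_A\Delta_\ell g\|_*$. Summing over $\ell$ with the Cauchy–Schwarz inequality,
$$\|\mu(A)-\mathcal D_{\ell_0}(u)(A)\|\le2\|I_Au\|_*\|I_A(g-W)\|_* .$$
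Furthermore, $\mathcal D_{\ell_0,j}(u)(A)=\int_A(u_j\bar W-\bar uW_j)\,dx$. By (5.1) and (5.3), $u_j=w_j(q_j-q)+o(b_n)$ uniformly. Both claims about $\mu$ now follow, because $\|W-w\|_*$, $\|g-W\|_*$ and $\sup_t|[0,t]\setminus A_t|$ tend to zero.

*Step 2: the bias.* Let $P_{\ell_0}$ be the identity and $P_{\ell_1+1}=0$. Then
$$\mathcal S(ge)=\sum_{\ell=\ell_0}^{\ell_1}(P_\ell-P_{\ell+1})\mathcal D_\ell(ge),$$
and each $P_\ell-P_{\ell+1}$ is an orthogonal projection. Let $v$ be a unit vector in its range, so that $v\perp\mathcal V_{\ell'}$ for $\ell<\ell'\le\ell_1$. We have
$$\langle v,\mathcal D_\ell(ge)(A)\rangle=\int_A(e-\Pi_\ell e)\,\Phi\,dx,\qquad\Phi=g_v\Pi_\ell\bar g-\bar g\,\Pi_\ell g_v,$$
because $\Pi_\ell\Phi=0$. The function $\Phi$ is bounded, and $\|\Pi_{\ell'}\Phi\|_{L^2}\le C\|\Pi_{\ell'}g_v\|_{L^2}$ for $\ell'>\ell$.

Decompose
$$e-\Pi_\ell e=\sum_{\ell'=\ell+1}^{\ell_1}\Delta_{\ell'}e+(e-\Pi_{\ell_1}e).$$
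Since $\hat q$ is constant on cubes of level $\ell_0$, condition (D) gives $|\Delta_{\ell'}e|\le CN_{\ell'}^{-\sigma}$ and $|e-\Pi_{\ell_1}e|\le C\delta$. In the integral against $\Delta_{\ell'}e$ we may replace $\Phi$ by $\Pi_{\ell'}\Phi$. By (5.5), each term of the decomposition thus contributes at most $C\delta|A|^{1/2}$. There are $O(\log n)$ levels, so $[\mathcal S(ge)]\preceq\delta$.

*Step 3: the fluctuations.* Let $k_\ell(x,x')$ equal $N_\ell$ if $x$ and $x'$ lie in the same cube of level $\ell$, and zero otherwise. Then
$$\langle v,D_\ell(A)\rangle=\sum_{i\ne i'}\omega_i\omega_{i'}(v_{j(i)}-v_{j(i')})I_A(X_i)k_\ell(X_i,X_{i'})\psi_i\chi_{i'} .$$
The linear part of its Hoeffding decomposition is the centered version of
$$\sum_i\omega_iI_A(X_i)\Big\{\psi_i\,\Pi_\ell(v_{j(i)}\bar g-g_v)(X_i)+\chi_i\,\Pi_\ell(m_v-v_{j(i)}\bar m)(X_i)\Big\}. \tag{5.8}$$
We use (5.4) together with $|m_j|\le C\tilde r$ and $\sum_i\omega_i^2(v_{j(i)}^2+\|v\|^2)\le C\|v\|^2/n$. In units of $C|A|\,\|v\|^2/n$, the variances are bounded as follows.

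- The $\psi$-terms in (5.8) contribute at most $1$.
- The $\chi$-terms in (5.8) contribute at most $\tilde r^2/h$.
- The degenerate part contributes at most $N_\ell/(nh)$. Its terms for distinct unordered pairs are uncorrelated, and $E[I_Ak_\ell^2\psi_i^2\chi_{i'}^2]\le C|A|N_\ell/h$.

For $\ell=\ell_0$, replacing $\psi_i$ by $\xi_i$ turns the $\psi$-terms into $\langle v,L(A)\rangle$. In the same units, the error has variance at most $\tilde r\le h+\tilde r^2/h$. By (5.1) and (5.6),
$$[D_{\ell_0}-ED_{\ell_0}-L]^2\le C\varepsilon_n^2\Big(n^{-c}+\frac{N_{\ell_0}}{nh}\Big)+Cn^{-1/6}\rho_n^2 .$$
For $\ell>\ell_0$ and $\ell'\in\{\ell-1,\ell\}$, we use $\operatorname{rank}P_\ell\le\min\{J,C/\tau_\ell\}$ to get
$$[P_\ell(D_{\ell'}-ED_{\ell'})]^2\le\frac{C}{n\delta N_\ell^{\sigma}}\Big(1+\frac{N_\ell}{nh}\Big)+Cn^{-1/6}\rho_n^2 .$$
By the second bound in (3.1), the first term on the right is at most $C\delta^2$. Adding these $O(\log n)$ terms and the bias from Step 2 gives the bound on $[R]$. □

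We need one more maximal inequality. Given the predictors, $\langle v,L_t^{(k)}\rangle$ and $\langle L_t^{(1)},L_{t'}^{(2)}\rangle$ are conditional expectations of their terminal values, attained at $t=t'=\mathbf 1=(1,\dots,1)$. The conditioning is on those $\xi_i$ whose predictors lie in $A_t$ and $A_{t'}$, respectively. Since the $\xi_i$ are independent, the conditional expectations belonging to the single coordinates commute. Doob's inequality can therefore be applied once in each coordinate [see Cairoli (1970)]. For either process $Z$ this yields
$$E\sup|Z|^m\le CE|Z(\mathbf 1)|^m,\qquad m=2,4. \tag{5.9}$$
The same holds with $U$ or $V$ in place of $L$, and when the sums are restricted to predictors in a given set.

It follows that $\sup_t|\langle L^{(1)}_t,L^{(2)}_t\rangle|=O_P(\varepsilon_n^2)$. Summing over the cubes $Q$ of level $\ell_0$, we also get
$$E\sup_t|\langle\mu_t,L_t^{(k)}\rangle|\le\sum_QE\sup_t|\langle\mu(Q),L_t^{(k)}\rangle|\le Cb_nn^{-1/2}.$$
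The terms of $T_t$ that contain $R^{(1)}$ or $R^{(2)}$ are $o_P(b_n^2)$ by (5.7). Under the conditions of Lemma 5.2 we therefore have, uniformly in $t$,
$$T_t=\|S_t\|^2+\langle L^{(1)}_t,L^{(2)}_t\rangle+O_P(b_nn^{-1/2})+o_P(b_n^2). \tag{5.10}$$

### 5.4 Proofs of Theorems 3.2 and 3.3

By (3.3), Lemma 5.2 applies with $b_n=\rho_n+\varepsilon_n\asymp\varepsilon_n$.

Suppose first that $J\to\infty$. Then both remainders in (5.10) are $o_P(\varepsilon_n^2)$. Since $E\|V^{(k)}_{\mathbf 1}\|^2\le C/n$, inequality (5.9) shows that $\langle V_t^{(1)},L_t^{(2)}\rangle$ and $\langle U_t^{(1)},V_t^{(2)}\rangle$ are uniformly $O_P(1/n)=o_P(\varepsilon_n^2)$. It remains to study the diagonal $t=t'$ of
$$Z(t,t')=\varepsilon_n^{-2}\langle U^{(1)}_t,U^{(2)}_{t'}\rangle=\frac1{\sqrt J}\sum_{j=1}^J\Big(\sqrt{n/J}\,U^{(1)}_{t,j}\Big)\Big(\sqrt{n/J}\,U^{(2)}_{t',j}\Big).$$
The $2J$ factors are independent and centered, with bounded fourth moments. The covariance function of the factor with indices $j,k$ is
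$$(t,t')\mapsto p(1-p)\frac n{Jn_{jk}}\int_{A_{t\wedge t'}}\bar W^2f_j\,dx .$$
Lyapunov's theorem and $\|\bar W-\bar w\|_{L^2}\to0$ give the stated finite-dimensional limits.

For tightness, cut the range of one of the $2d$ coordinates into $1/\eta$ intervals of length $\eta$. Increments of $Z$ within one interval involve, in one of the two factors, only predictors in a slab of volume at most $2\eta$. The corresponding terminal value is $J^{-1/2}$ times a sum of independent centered variables, with variances at most $C\eta$ and bounded fourth moments. By (5.9), the supremum of these increments has fourth moment at most $C(\eta^2+1/J)$.

Summing over intervals and coordinates, the $\eta$-modulus of continuity of $Z$ has fourth moment at most $C\{\eta+1/(J\eta)\}$. This gives asymptotic equicontinuity and proves Theorem 3.2.

Now let $J$ be fixed. Lemma 5.2 and (5.7) give
$$\sup_t\|\hat S_t^{(k)}-S_t-L_t^{(k)}\|=o_P(n^{-1/2}).$$
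Each component of $\sqrt nL^{(k)}$ is a sum of independent centered variables bounded by $C/\sqrt n$. Since $n_{jk}/n_j\to1/2$, the covariance of $\sqrt{n/2}\,L^{(k)}$ tends to $\tilde H(t\wedge t')$. Lyapunov's theorem applies again, and so does the slab argument, now with the bound $C(\eta^2+1/n)$. This proves Theorem 3.3. □

### 5.5 Proof of Theorem 4.1

Let $L^{*(k)}$ be $L^{(k)}$ with $\xi_i^*$ in place of $\xi_i$. Apply Step 3 of the proof of Lemma 5.2 to the triples $(X_i,Y_i,\xi_i^*)$. The functions corresponding to $m_j$ now vanish, so $D^{*(k)}-L^{*(k)}$ is the degenerate part alone. By (3.3), $[D^{*(k)}-L^{*(k)}]=O(n^{-c}\varepsilon_n)$. Hence, for every $\rho_n\to0$ and uniformly in $t$,
$$T_t^*=\langle L_t^{*(1)},L_t^{*(2)}\rangle+o_P(\varepsilon_n^2)=O_P(\varepsilon_n^2). \tag{5.11}$$
If $\rho_n/\varepsilon_n\to\infty$, then (5.10) gives $\sup_tT_t=\sup_t\|S_t\|^2+o_P(\rho_n^2)$. Together with (5.11), this proves the claim about power.

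Under $H_0$, pass to a subsequence on which Theorem 3.2 or Theorem 3.3 applies. Then $\varepsilon_n^{-2}\sup_tT_t$ has a limit law $\Lambda$. Take two independent bootstrap draws. Their leading terms have the same law as the original ones, and the three versions are uncorrelated. The argument of Section 5.4, applied to all three together, shows that the normalized suprema converge to independent variables with law $\Lambda$.

Thus, for bounded continuous $\varphi$, the variable $E^*\varphi(\varepsilon_n^{-2}\sup_tT_t^*)$ has mean tending to $\int\varphi\,d\Lambda$ and variance tending to zero. The bootstrap law therefore converges weakly to $\Lambda$ in probability.

It remains to exclude atoms at the critical value. The supremum of a bounded separable Gaussian process can have an atom only at the left endpoint of its support [Tsirel'son (1975)]. For a continuous centered process on $[0,1]^d$ that vanishes at the origin, this endpoint is zero. For fixed $J$ we apply this fact conditionally on one of the two Gaussian limits. In both cases $\Lambda$ has no atom in $(0,\infty)$.

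Since $H(\mathbf 1)>0$ and $\tilde H(\mathbf 1)\ne0$, the limit process at $t=\mathbf 1$ is positive with probability $1/2$. So $\Lambda(\{0\})\le1/2<1-\alpha$, and the rejection probability tends to $\alpha$. □

### 5.6 Proof of Theorem 4.2

**Part (b).** Choose $\beta\in(b,\beta^*)$ and the tuning of Lemma 3.1(c). Reject if $\sup_tT_t>n^{-b-\beta}$. Under $H_0$, the expansion (5.10) with $b_n=n^{-(b+\beta)/2}$ gives $\sup_tT_t=o_P(n^{-b-\beta})$. Under an $n^{-b}$-alternative, (5.10) with $b_n=2n^{-b}$ gives $\sup_tT_t\ge cn^{-2b}$ with probability tending to one.

**Part (a).** We compare finite mixtures of null models and of alternatives, all of which satisfy the assumptions with common constants. A test that is consistent along every sequence is consistent along the worst members of these families. It is therefore also consistent for the mixtures.

Let $c_p=\min\{p,1-p\}/2$, let $G_0$ be the uniform law on $[-p,1-p]$, and put
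$$\phi=c_p^{-1}\big(I_{(c_p,2c_p]}-I_{[-2c_p,-c_p)}\big),\qquad dG_u=(1+u\phi)\,dG_0\quad(|u|\le c_p/2).$$
On $[-c_p,c_p]$ the distribution function of $G_u$ is $p+y-u$. In all models below, the response in sample $j$ has conditional law $G_{q_j(x)}$. Then $q_j$ is the quantile curve, (C) holds for every $\gamma$, and $w_j=f_j$.

Call $\zeta\in\{-1,1\}^J$ *balanced* if $|\bar\zeta|\le1/2$. For independent uniform signs, the probability of this event is bounded away from zero and tends to one as $J\to\infty$.

*First bound.* Suppose that $\rho_n=O(\varepsilon_n)$ along a subsequence. Take $f_j=1$ and compare $q_j=0$ with $q_j=\rho_n\zeta_j$. For balanced $\zeta$ we have $\|S_{\mathbf 1}\|^2\ge3\rho_n^2/4$. Put $x=\rho_n^2\int\phi^2dG_0$. For uniform $\zeta$, the likelihood ratio of the mixture has second moment
$$\prod_j\frac{(1+x)^{n_j}+(1-x)^{n_j}}2\le\exp\Big(\frac{x^2}2\sum_jn_j^2\Big)=O(1).$$
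Conditioning on balance increases this by at most a constant factor. The mixture is thus contiguous to the null model, and $\rho_n$ is not detectable. This also covers $\rho_n=n^{-b}$ with $b>\beta_0$.

*Construction for the other two bounds.* Let $\rho_n=n^{-b}$, $\nu=1/\log n$ and $\eta=\rho_n/\nu$. Choose $b'<b$ close to $b$. Divide $[0,1]^d$ into $N=k^d\asymp n^{b'/\sigma}$ equal cubes, and let $B(x)=\prod_{l=1}^d\sin(2\pi kx_l)$. Let $\lambda(x)$ be an independent uniform sign on each cube. The alternatives are
$$f_j=1+\nu\zeta_j\lambda B,\qquad q=\eta\lambda B,\qquad q_j=q-\rho_n\zeta_jB^2 .$$

The function $B$ integrates to zero over each cube and vanishes on its faces. The Hölder constant of $q$ is therefore $O(\eta N^\sigma)=o(1)$. Condition (E) holds because $|w_j-1|\le\nu$. Finally,
$$S_{\mathbf 1,j}=-\rho_n\{2^{-d}(\zeta_j-\bar\zeta)+O(\nu)\},$$
so balanced signs give $\rho_n$-alternatives.

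With respect to $dx\,dG_0(y)$, an observation from sample $j$ has density
$$f_j(x)\{1+q_j(x)\phi(y)\}=1+\lambda(x)\big\{\nu\zeta_jB(x)+\eta\tilde B(x)\phi(y)\big\},\qquad\tilde B=B(1-\nu^2B^2). \tag{5.12}$$

In these models, and in the null models below, the labels of the cubes containing the $X_i$ are independent and uniform. We condition on these labels. Call an observation *paired* if its cube contains another observation. Averaging over $\lambda$ turns the likelihood factor of every unpaired observation into $1$. We shall use that the squared Hellinger distance is convex and is subadditive over products.

*Second bound: $b>2\sigma/(2\sigma+1)$.* Fix a balanced $\zeta$. As null models, take the same $f_j$ and $q_j=0$. This removes the term containing $\eta$ from (5.12). Given the labels, the squared Hellinger distance between the two mixtures is at most $C\eta^2$ times the number of paired observations. The expectation of this bound is at most $C\eta^2n^2/N$. It tends to zero if $2b+b'/\sigma>2$, which holds for $b'$ close to $b$.

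*Third bound: $b>\max\{\sigma(2-\kappa),\sigma(4-\kappa)/(4\sigma+2)\}$.* If $\kappa=0$, the second bound already applies, so assume $\kappa>0$. Let $\zeta$ be uniform. It is then balanced with probability tending to one. As null models, take $f_j=1$ and $q_j=\eta\lambda\tilde B$, whose Hölder constant is again $o(1)$. This removes the term containing $\zeta_j$ from (5.12).

Put $m=\max_jn_j$. For $b'$ close to $b$,
$$\varrho:=Jm^2/N\le n^{-c},\qquad\eta^4n^3m/N^2\to0. \tag{5.13}$$
Form the bipartite multigraph on samples and cubes in which each paired observation is an edge joining its sample to its cube.

A cycle through $l\ge1$ samples consists of $l$ disjoint pairs of observations, each pair sharing a cube. The expected number of cycles is thus at most $\sum_{l\ge1}\varrho^l\to0$.

A component containing at least $l$ samples yields a tree on $l$ samples, each edge of which is witnessed by a pair of observations sharing a cube. These pairs form a forest on the observations, so their coincidence events are independent. The probability of such a component is therefore at most
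$$J^ll^l(m^2/N)^{l-1}=l^lJ\varrho^{\,l-1},$$
which tends to zero for a large fixed $l$. Hence, with probability tending to one, the graph is a forest whose components contain fewer than $l$ samples. Every cube meeting an edge has degree at least two, so each component has at most $2l$ edges.

On this event both mixture likelihoods factorize over the components, which are of two kinds.

- Suppose that a component contains one cube. Each $\zeta_j$ then appears in exactly one factor (5.12). Averaging over $\zeta$ gives exactly the null likelihood.
- Suppose that a component contains at least two cubes. Both likelihoods are polynomials in $\eta$ with bounded degree and bounded coefficients. They are even, by the symmetry $(\lambda,\zeta)\mapsto(-\lambda,-\zeta)$. They equal $1$ at $\eta=0$, because every nonempty set of edges in a forest has a vertex of degree one, whose sign averages to zero. Both are therefore $1+O(\eta^2)$, and their squared Hellinger distance is $O(\eta^4)$.

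A component of the second kind contains distinct observations $i_1,\dots,i_4$ such that $i_1,i_2$ share a cube, $i_2,i_3$ share a sample, and $i_3,i_4$ share a cube. The expected number of such quadruples is at most $n^3m/N^2$. By (5.13), the total variation distance between the mixtures tends to zero.

Every $b>\beta^*$ falls under one of the three bounds, which proves (a).

**Part (c).** The equivalence follows from part (a), Lemma 3.1 and Theorem 4.1. If $\sigma<(2-\kappa)/(4+2\kappa)$, then $2\sigma/(2\sigma+1)<\beta_0$. If $\sigma<1/4$, then $\sigma(2-\kappa)<\beta_0$ and
$$\frac{\sigma(4-\kappa)}{4\sigma+2}<\frac{4-\kappa}{12}\le\beta_0 .$$
In either case $\beta^*<\beta_0$. □
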